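# Online Resolution: Separating Unification from Term-Matching and from Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of Horn-clause programs that must answer each input symbol before they see the next. We prove two separations for such online computations, both over finite alphabets. First, we give a program whose proof terms can be type checked with one constant-time unification step per symbol. Every Horn program that checks them by ground deduction has worst-case cost $\Omega(N\log N/(\log\log N)^2)$ on $N$ symbols, even with tabling and free proof search. This covers term-matching without existential variables and pure call-by-need evaluation. Second, we give a task that takes constant time per symbol with destructive assignment, but needs $\Omega(N\sqrt{\log N/\log\log N})$ resolution steps in the worst case. Here unification and backtracking are free, there is no tabling, and the program must be correct without the occurs check. If the input may contain uninterpreted constants, the second bound becomes a tight $\Theta(N\log N)$.

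## 1 Introduction

SLD-resolution uses unification for two purposes: to take a goal apart, and to bind variables inside the goal. Structural resolution [13] separates them into term-matching reductions and substitutional reductions. Type class inference uses only the first kind. It is natural to ask how much the second kind contributes. Term-matching is already Turing complete, so this is a question about efficiency.

Fu and Komendantskaya [7] compared resolution by term-matching (*LP-TM*) and by unification (*LP-Unif*) in a setting where Horn formulas are types and derivations are proof terms. Their *realizability transformation* stores the proof term in an extra argument of each predicate. If this argument is supplied as input, the transformed program is a type checker for proof terms.

**Example 1.** Let $\Phi_0$ be the following program. The binary function symbol $\cdot$ associates to the right, and variables are universally quantified.

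$$
\begin{array}{ll}
\mathsf{new}: S(x\cdot s)\Rightarrow S(s) & \mathsf{drop}: S(s)\Rightarrow S(x\cdot s)\\
\mathsf{dup}: S(x\cdot x\cdot s)\Rightarrow S(x\cdot s) & \mathsf{swap}: S(y\cdot x\cdot s)\Rightarrow S(x\cdot y\cdot s)\\
\mathsf{pair}: S((x\cdot y)\cdot s)\Rightarrow S(x\cdot y\cdot s)\quad & \mathsf{split}: S(x\cdot y\cdot s)\Rightarrow S((x\cdot y)\cdot s)\\
\mathsf{zero}: S(s)\Rightarrow S(0\cdot s) & \mathsf{one}: S(s)\Rightarrow S(1\cdot s)\\
\mathsf{rot}: S(z\cdot x\cdot y\cdot s)\Rightarrow S(x\cdot y\cdot z\cdot s)\quad & \mathsf{end}:\ \Rightarrow S(s)
\end{array}
$$

Suppose a candidate proof of $S(\mathrm{Nil})$ arrives one constructor at a time, outermost first. LP-Unif checks it as it arrives:

$$\{S(\mathrm{Nil})\}\leadsto_{\mathsf{new}}\{S(x\cdot\mathrm{Nil})\}\leadsto_{\mathsf{dup}}\{S(x\cdot x\cdot\mathrm{Nil})\}\leadsto_{\mathsf{zero},[0/x]}\{S(0\cdot\mathrm{Nil})\}.$$

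If the next constructor is $\mathsf{one}$, the check fails at once.

In Section 2 we define online computation by Horn programs. In Section 3 we show that the checker of Example 1 cannot dispense with unbound variables. Any online checker that derives only ground facts is slower by a factor $\Omega(\log N/(\log\log N)^2)$ (Theorem 1). This holds whatever program it uses, and even if it can recall every earlier fact for free. In particular, neither tabling nor laziness can replace the logical variable.

In Section 4 we show that unification cannot in turn replace assignment. An online simulation of a small language with mutable pairs is slower by a factor $\Omega(\sqrt{\log N/\log\log N})$, for every Horn program that is run without tabling and is correct without the occurs check (Theorem 2). With uninterpreted constants as data, the factor is exactly logarithmic (Theorem 3).

The closest earlier result is Pippenger's [18]. He proved a tight logarithmic gap between strict pure Lisp and Lisp with assignment, for online computations on uninterpreted symbols. Bird, Jones and de Moor [3] solved his problem in linear time by lazy evaluation, so his lower bound does not survive even this restricted form of single assignment. Ben-Amram and Galil [2] separated pointers from addresses for incompressible data. Theorems 1 and 2 make no assumption on how data are represented. The expressive value of the logical variable was studied by Lindstrom [16], and conditions under which matching can replace unification by Apt and Etalle [1]. Dwork, Kanellakis and Mitchell [5] compared the parallel complexity of a single unification and a single matching. We compare arbitrary programs built from the two operations.

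Our proofs borrow from lower bounds for data structures. Theorem 1 uses the chronogram method [6] together with cell sampling [17, 19], a combination due to Larsen [14]. Theorem 2 also uses sampling. These methods alone give nothing here, since both tasks take constant time per symbol on an ordinary machine. What makes them applicable are two properties of resolution. A ground proof remains valid when the terms it does not inspect are replaced (Lemma 4). Under unification, the top few levels of a term can change only a few times (Lemma 2).

Section 5 concludes. The three theorems are proved in the appendices.

## 2 Online Resolution: Proof Terms as Cost

A *program* is a finite set of labelled Horn formulas $\kappa:A_1,\dots,A_m\Rightarrow B$. A *proof term* $\kappa\,p_1\dots p_m$ proves $\sigma B$ if each $p_i$ proves $\sigma A_i$. These are the normal proofs of atomic goals in the type system of [7]. A variable of a clause is *existential* if it does not occur in the head.

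LP-Unif resolves a goal atom by unifying it with the head of a renamed clause. LP-TM may do so only when the atom is an instance of the head.

Logarithms are binary. Constants in asymptotic bounds may depend on the program.

**Definition 1 (Task).** A *task* is a partial function $f:\Sigma^+\rightharpoonup\Gamma$ whose domain is closed under nonempty prefixes. The alphabets $\Sigma$ and $\Gamma$ are finite, except in Theorem 3.

After reading $w$, a solution must answer $f(w)$, and must give no answer if $f(w)$ is undefined. Its *worst-case cost* is the maximum of its cost over words in $\mathrm{dom}\,f$ of length at most $N$.

In the first kind of solution, the program passes a state from one letter to the next. The state may contain unbound variables.

**Definition 2 (LP-Unif Solution).** Let $\Phi$ have a predicate $\mathrm{Step}$. A *run* on $a_1\dots a_t$ with outputs $b_1\dots b_t\in\Gamma^t$ is a sequence of proof terms $p_1,\dots,p_t$ that prove the atoms

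$$\mathrm{Step}(\mathrm{Nil},a_1,b_1,s_1),\ \mathrm{Step}(s_1,a_2,b_2,s_2),\ \dots,\ \mathrm{Step}(s_{t-1},a_t,b_t,s_t)$$

under one common substitution for the variables $s_i$. As in Prolog, we omit the occurs check, so substitutions here range over rational trees. An *LP-Unif solution* of $f$ consists of $\Phi$ and a map $p$ from $\mathrm{dom}\,f$ to proof terms, such that:

- *Soundness.* For every run, $f(a_1\dots a_t)$ is defined and equals $b_t$.
- *Progress.* For $w\in\mathrm{dom}\,f$, the values of $p$ on the nonempty prefixes of $w$ form a run on $w$.

The *cost* of $w$ is the number of clause occurrences in that run.

Thus we count only successful resolution steps. Unification and search are free, and $p$ need not be computable. The essential restriction is that a step, once taken, is not revised after further input.

The second kind of solution has no unbound variables. In exchange, it remembers everything it has proved. Write $\underline t$ for $\mathrm{Succ}^t(\mathrm{Zero})$, and $\mathrm{In}(w)$ for the set of facts $\mathrm{In}(\underline i,a_i)$, where $w=a_1\dots a_t$.

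**Definition 3 (Tabled Ground Solution).** A *tabled ground solution* of $f$ consists of a program $\Psi$ and, for each $w\in\mathrm{dom}\,f$, a finite sequence $\Theta(w)$ of distinct ground atoms, called the *table*, such that:

- *Soundness.* For every nonempty word $w$, if $\mathrm{Out}(\underline{|w|},b)$ is provable from $\Psi\cup\mathrm{In}(w)$, then $f(w)=b$.
- *Justification.* Each atom of $\Theta(w)$ belongs to $\mathrm{In}(w)$, or is the head of a ground clause instance whose body atoms occur earlier in $\Theta(w)$.
- *Progress.* $\Theta(w)$ contains $\mathrm{Out}(\underline{|w|},f(w))$, and is a prefix of $\Theta(wa)$ whenever $wa\in\mathrm{dom}\,f$.

Terms are finite here. The *cost* of $w$ is the number of distinct subexpressions (atoms and terms) of $\Theta(w)$.

This is the size of the evidence under maximal sharing. Finding a fact in the table costs nothing, and neither does choosing the next inference.

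## 3 Unification and Term-Matching

### 3.1 Checking Proof Terms

Let $\Sigma_0$ consist of the nine labels of $\Phi_0$ other than $\mathsf{end}$.

**Definition 4.** Let $\mathcal L$ be the set of words $\kappa_1\dots\kappa_t\in\Sigma_0^+$ such that $\kappa_1(\dots(\kappa_t\ \mathsf{end}))$ proves $S(\mathrm{Nil})$. The task $\mathrm{Check}$ has domain $\mathcal L$ and constant value $\mathrm{Ok}$.

**Proposition 1.** $\mathrm{Check}$ has an LP-Unif solution in which $w$ has cost $|w|$. It needs neither search nor the occurs check, and each step takes constant time on a pointer machine.

*Proof.* For each clause $\kappa:S(r)\Rightarrow S(l)$ of $\Phi_0$, take the fact $\mathrm{Step}(l,\kappa,\mathrm{Ok},r)$. Each $l$ is linear and is renamed apart from the state, so no cyclic binding can arise. Hence there is a run on $w$ exactly when $w\in\mathcal L$. To unify $l$ with the state, traverse $l$. Where $l$ has a function symbol and the state has an unbound variable, overwrite the variable with the corresponding part of $l$. This takes constant time, as does building $r$. ∎

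**Theorem 1 (Unification versus Ground Deduction).** Every tabled ground solution of $\mathrm{Check}$ has worst-case cost
$$\Omega\!\left(\frac{N\log N}{(\log\log N)^2}\right).$$

The proof is in Appendix A. The hard input builds a layered expander graph with a variable at each vertex, and then binds the variables along random paths. Unification accepts a binding because the variable has not been bound before. A ground proof cannot appeal to the absence of an event. It must consult positive evidence about every period of the past.

The online restriction is necessary for this task. If $w$ is known in advance, we can apply the final substitution to the LP-Unif derivation and obtain ground evidence with $O(|w|)$ distinct subexpressions.

### 3.2 LP-TM and Lazy Evaluation

Type class resolution is LP-TM for programs without existential variables [8]. Its subgoals correspond to dictionaries. The next result therefore bounds the number of dictionaries, even when all equal ones are shared. Let $\bar w$ be the list of the letters of $w$, last letter first.

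**Corollary 1.** Let $\Psi$ have no existential variables, and suppose that LP-TM reduces $\{Q(\bar w)\}$ to $\emptyset$ exactly when $w\in\mathcal L$. Choose a successful derivation for each such $w$. Then for some $w\in\mathcal L$ of length at most $N$, the derivations for the prefixes of $w$ contain $\Omega(N\log N/(\log\log N)^2)$ distinct subgoals.

*Proof.* For such programs, a ground atom is provable exactly when LP-TM reduces it to $\emptyset$. Add the following clauses, with fresh predicates:

$$\Rightarrow H(\mathrm{Zero},\mathrm{Nil})\qquad H(t,h),\mathrm{In}(\mathrm{Succ}(t),a)\Rightarrow H(\mathrm{Succ}(t),a\cdot h)\qquad H(t,h),Q(h)\Rightarrow\mathrm{Out}(t,\mathrm{Ok}).$$

After each letter, append the new subgoals to the table, bottom up, together with the new $\mathrm{In}$, $H$ and $\mathrm{Out}$ atoms. A subgoal has $O(1)$ subexpressions that do not occur in its parent. So the cost is linear in $|w|$ and the number of distinct subgoals, and Theorem 1 applies. ∎

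Now consider the pure language

$$e::=x\mid\lambda x.e\mid e\,x\mid C\,\vec x\mid\mathbf{case}\ e\ \mathbf{of}\ \{C_i\,\vec x_i\to e_i\}\mid\mathbf{let}\ \vec x=\vec e\ \mathbf{in}\ e,$$

with recursive $\mathbf{let}$ and call-by-need evaluation [15]. A *lazy checker* is an expression $e_0$ with one free variable, bound to an input stream built from unary constructors $C_a$, $a\in\Sigma_0$. Its value is a stream with one constructor $\mathrm{Yes}$ for each prefix in $\mathcal L$, followed by $\mathrm{No}$ at the first prefix outside $\mathcal L$. It must produce each verdict without forcing later input.

**Corollary 2.** Every lazy checker takes $\Omega(N\log N/(\log\log N)^2)$ evaluation steps on some word of length at most $N$.

*Proof.* We write call-by-name evaluation of $e_0$ as a Horn program, with a predicate $\mathrm{Ev}_e$ for each subexpression $e$. An environment $\rho$ is a tuple with one thunk name for each variable in scope. For a $\mathbf{let}$ with bindings $x_i=e_i$, let $\rho^+$ extend $\rho$ with the terms $\mathrm{Th}_{x_i}(\rho)$. The clauses are:

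$$
\begin{array}{l}
\mathrm{Force}(\rho(x),v)\Rightarrow\mathrm{Ev}_x(\rho,v)\\
\Rightarrow\mathrm{Ev}_{\lambda x.e}(\rho,\mathrm{Clo}_{\lambda x.e}(\rho))\qquad\qquad\Rightarrow\mathrm{Ev}_{C\vec x}(\rho,C(\rho(\vec x)))\\
\mathrm{Ev}_e(\rho,\mathrm{Clo}_{\lambda y.e'}(\rho')),\ \mathrm{Ev}_{e'}((\rho',\rho(x)),v)\Rightarrow\mathrm{Ev}_{e\,x}(\rho,v)\\
\mathrm{Ev}_e(\rho,C_i(\vec y)),\ \mathrm{Ev}_{e_i}((\rho,\vec y),v)\Rightarrow\mathrm{Ev}_{\mathbf{case}\,e\dots}(\rho,v)\\
\mathrm{Ev}_e(\rho^+,v)\Rightarrow\mathrm{Ev}_{\mathbf{let}\dots\mathbf{in}\,e}(\rho,v)\qquad\mathrm{Ev}_{e_i}(\rho^+,v)\Rightarrow\mathrm{Force}(\mathrm{Th}_{x_i}(\rho),v)\\
\mathrm{In}(\mathrm{Succ}(t),a)\Rightarrow\mathrm{Force}(\mathrm{Inp}(t),C_a(\mathrm{Inp}(\mathrm{Succ}(t))))\quad\text{for each letter }a\\
\mathrm{Ev}_{e_0}((\mathrm{Inp}(\mathrm{Zero})),v)\Rightarrow\mathrm{Force}(\mathrm{Main},v)\qquad\Rightarrow\mathrm{Pos}(\mathrm{Zero},\mathrm{Main})\\
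\mathrm{Pos}(t,y),\ \mathrm{Force}(y,\mathrm{Yes}(y'))\Rightarrow\mathrm{Pos}(\mathrm{Succ}(t),y')\qquad\mathrm{Pos}(t,y)\Rightarrow\mathrm{Out}(t,\mathrm{Ok}).
\end{array}
$$

Run the checker by need, and label each heap cell with its thunk name when it is allocated. Each completed evaluation gives an atom that follows by one clause from the atoms of its subevaluations. When an evaluated thunk is reused, its $\mathrm{Force}$ atom is already in the table. So each evaluation step adds $O(1)$ subexpressions.

It remains to check soundness. By induction on proofs, each of $\mathrm{Ev}_e$, $\mathrm{Force}$ and $\mathrm{Pos}$ has at most one second argument for a given first argument. If $w\notin\mathcal L$, the actual evaluation proves that the output is $\mathrm{No}$ at some position up to $|w|$. Hence $\mathrm{Out}(\underline{|w|},\mathrm{Ok})$ is not provable. Now apply Theorem 1. ∎

## 4 Unification and Assignment

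### 4.1 Interpreting Mutable Pairs

The labels of $\Phi_0$ can be read as instructions of a stack machine. We now give such a machine assignment in place of variables.

**Definition 5.** The machine has an initially empty stack of values. A value is a bit or a pointer to a pair of values.

- The instructions $0$ and $1$ push a bit.
- The instructions $\mathsf{drop},\mathsf{dup},\mathsf{swap},\mathsf{rot},\mathsf{pair},\mathsf{split}$ act on the stack as in Example 1. Here $\mathsf{pair}$ allocates a new pair, and $\mathsf{dup}$ copies only the pointer.
- The instruction $\mathsf{set}$ pops a value and a pointer, and overwrites the first component of that pair with the value.

An inapplicable instruction does nothing. The task $\mathrm{Exec}$ maps a word of instructions to the resulting top value if this is a bit, and to $\star$ otherwise.

The task $\mathrm{Exec}^{\mathrm{sym}}$ also has instructions $\mathsf{push}(c)$, where $c$ ranges over an infinite set of constants that programs may not mention. These constants are stored and output just as bits are.

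With assignment, both tasks clearly take constant time per instruction.

**Theorem 2 (Assignment versus Unification).** Every LP-Unif solution of $\mathrm{Exec}$ has worst-case cost
$$\Omega\!\left(N\sqrt{\frac{\log N}{\log\log N}}\right).$$

**Theorem 3.** Every LP-Unif solution of $\mathrm{Exec}^{\mathrm{sym}}$ has worst-case cost $\Omega(N\log N)$, and some solution has worst-case cost $O(N\log N)$.

The proofs are in Appendices B and C. The hard inputs create a few cells and many references to them, and then overwrite the cells repeatedly. A binding is seen through all references at once, but a variable can be bound only once, and renewing all the references is too expensive. The next subsection makes this precise for arbitrary programs.

### 4.2 The Store of a Run

Fix a program, and let $\alpha\ge2$ bound all arities. We execute a run letter by letter with Huet's unification algorithm [11].

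Each renamed clause and each $\mathrm{Step}$ atom creates *nodes*: one for each new variable, and one for each non-variable subexpression. A non-variable node has a fixed symbol and fixed argument nodes. Nodes are numbered in order of creation.

The *store* consists of the nodes and a partition of them into classes. Each class has a *name*, which is one of its nodes. If the class contains non-variable nodes, one of these is its *witness*. The *view* of a node consists of the name of its class, together with the symbol and argument nodes of the witness, if there is one.

Each resolution step equates an atom with a clause head. To solve an equation, the algorithm *inspects* the views of its two sides. If the names agree, it does nothing. Otherwise it merges the classes. If both had witnesses, it fails when their symbols differ, and otherwise solves the equations between their corresponding arguments.

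This decides solvability over rational trees, whichever name and witness a merged class inherits. In the actual execution we take both from the larger class. If that class has no witness, we take the witness of the smaller one. Between letters, two non-variable nodes in one class have the same symbol, and their corresponding arguments lie in the same classes.

Let the *work* $W$ of a run be the number of nodes plus the number of inspections. Each merge reduces the number of classes and generates at most $\alpha$ equations. Therefore
$$W=O(\text{cost}).$$

Let $G$ be the store after $i$ letters, and call $s_i$ its *state node*. A continuation of the run *touches* those nodes of $G$ that it inspects.

**Lemma 1 (Locality).**

1. Every touched node is the state node, or is an argument in the $G$-view of a node touched earlier.
2. Given the choices of names and witnesses, the execution of a continuation depends on $G$ only through the state node and the $G$-views of the touched nodes.

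*Proof.* A class of $G$ takes part in a merge for the first time only when one of its nodes is inspected. So every witness that the algorithm uses is either a new node, or the $G$-witness of a touched node. The arguments of a new node are new nodes or the state node. This gives (1). The current view of a touched node is determined by its $G$-view and the merges performed since. This gives (2). ∎

For a node $v$ and a word $\pi$ over $\{1,\dots,\alpha\}$, let $v.\pi$ be the node reached from $v$ by following arguments in views, if it exists. The *$r$-snapshot* of $v$ lists the views of the nodes $v.\pi$ with $|\pi|<r$. We take snapshots only between letters.

**Lemma 2 (Stability).** During a run, the $r$-snapshot of a node changes at most $\alpha^r(\log W+2)$ times, counting its creation. A symbol that appears at a position of a snapshot stays there.

*Proof.* The view of a fixed node changes only when its class at least doubles in size or first acquires a witness. This happens at most $\log W+1$ times. Suppose $v.\pi$ is at some time a node $y$. By induction on $\pi$, at all later times $v.\pi$ is defined and lies in the class of $y$, because successive witnesses have equivalent arguments. So from then on the view at $\pi$ is the view of $y$. There are fewer than $\alpha^r$ positions, and the symbol of a class never changes. ∎

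## 5 Conclusions and Future Work

We have separated online resolution by unification from ground deduction on one side, and from assignment on the other. The first separation already occurs for type checking the proof terms of a ten-clause program. It shows that the substitutional steps of structural resolution cannot be compiled into ground term-matching with constant online overhead, even with tabling. The second shows that no Horn program, run as in Definition 2, implements mutable pairs with constant amortized overhead.

Several questions remain. Keeping the heap in a balanced tree solves all our tasks at cost $O(N\log N)$, so Theorems 1 and 2 leave gaps. Theorem 2 does not cover programs that rely on a free occurs check, that combine unbound variables with tabling, or that leave goals suspended between letters. It would also be interesting to know whether Theorem 1 extends to tables of universally quantified lemmas when instantiation is free.

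## Appendix A: Proof of Theorem 1

### A.1 The Input

Let $n=m^2$ be a large power of four, let $\ell=\log n$, and let $V=\mathbb Z_m^2$. Let $g_1,\dots,g_8$ be the permutations of $V$ that send $(x,y)$ to
$$(x\pm2y,\,y),\quad(x\pm(2y+1),\,y),\quad(x,\,y\pm2x),\quad(x,\,y\pm(2x+1)).$$
Let $M$ be the normalized adjacency matrix of the resulting graph. We use the following published fact [9, 12], stated in [10, Theorem 8.2]: on vectors orthogonal to the constants, $M$ has norm at most $\lambda=5\sqrt2/8<1$.

A *random walk* $v_1,\dots,v_\ell$ starts at a uniform vertex and applies an independent uniform $g_j$ at each step. Each $v_i$ is uniform. Put $\gamma=(1+\lambda)/2<1$. The next estimate is standard and goes back to [4].

**Lemma 3.** If $U_1,\dots,U_\ell\subseteq V$ each have size at most $n/2$, then $\Pr[v_i\in U_i\text{ for all }i]\le\gamma^{\ell-1}$.

*Proof.* Write $M=(1-\lambda)M_0+\lambda E$, where $M_0$ is the averaging matrix and $\|E\|\le1$. Let $\Pi_i$ project onto the coordinates in $U_i$. Then $\|\Pi_{i+1}M\Pi_i\|\le(1-\lambda)/2+\lambda=\gamma$. The probability equals $\mathbf 1^{\mathsf T}\Pi_\ell M\cdots M\Pi_1\mathbf 1/n$. ∎

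Regard the argument of $S$ as a stack. For $j\ge2$, the word $\mathsf{pair}^{j-2}\,\mathsf{swap}\,(\mathsf{swap}\ \mathsf{split}\ \mathsf{rot})^{j-2}$ moves the $j$-th entry to the top. So words over $\Sigma_0$ simulate, with constant overhead, any straight-line program that copies, pairs, splits and creates variables in a fixed number of registers.

Take distinct variables $x_{i,v}$ for $1\le i\le\ell$ and $v\in V$; those with the same $i$ form *layer* $i$. Let the $t_{\ell+1,v}$ be further variables, and put
$$t_{i,v}=x_{i,v}\cdot t_{i+1,g_1v}\cdot\ldots\cdot t_{i+1,g_8v}.$$

There is a *setup word* of length $O(n\ell)$ that leaves on the stack a complete binary tree with leaves $t_{1,v}$. To see this, keep the terms $t_{i+1,v}$ as a list of $m$ rows. Rotating a row takes $O(m)$ instructions, and transposing the matrix takes $O(n)$. Each $g_j$ rotates every row or every column. So the eight permuted matrices, and from them the terms $t_{i,v}$, are obtained with $O(n)$ instructions.

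A *pass* is given by a walk and $\ell$ bits. It duplicates the tree, descends to $t_{1,v_1}$, and follows the walk. At layer $i$ it *paints* $x_{i,v_i}$ with the $i$-th bit, using $\mathsf{zero}$ or $\mathsf{one}$. Finally it drops what is left of the copy. A pass has length $O(\ell)$. The setup word followed by a sequence of passes is in $\mathcal L$ exactly when no variable is painted with both bits.

Our random input chooses an independent uniform bit for every $x_{i,v}$. It consists of the setup word and $P=n/4$ passes along independent random walks, painting the chosen bits. It always lies in $\mathcal L$. Given $N$, take the largest $n$ for which all these words have length at most $N$. Then $N=\Theta(n\ell)$.

### A.2 Certificates

Fix a tabled ground solution. We may assume that its cost is at most $n\ell^2$ on all these inputs, since otherwise we are done. At an extra cost of $O(N)$, we may also assume that each $\mathrm{In}$ fact enters the table when its letter arrives.

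In this appendix, a *node* is a distinct subexpression of the table. The *initial nodes* are the numerals up to $N$, the letters and $\mathrm{Ok}$; we regard them as present from the start. Number the nodes in order of birth, arguments first. The *record* of a node consists of its number, its symbol and the numbers of its arguments. There are $O(n\ell^2)$ nodes, so a record has $O(\ell)$ bits.

Fix a justifying clause instance for each derived atom when it is born. A pass *touches* the following nodes:

- the instances of all non-variable subexpressions of the clauses that justify the atoms born during the pass;
- the $\mathrm{Out}$ atom for the last letter of the pass.

A pass in which $b$ nodes are born touches $O(b+1)$ nodes.

Let $R$ be a set of records from a table, including those of the initial nodes. Define the *abstraction* $|i|_R$ of node $i$ as follows. If $R$ contains a record $(i,g,i_1,\dots,i_k)$, then $|i|_R=g(|i_1|_R,\dots,|i_k|_R)$. Otherwise $|i|_R$ is a new constant $c_i$. Let $\mathrm{Hyp}(R)$ consist of the abstractions of the atoms that have records in $R$.

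We say that $(R,\tau)$ *certifies* a pass $v=a_1\dots a_k$ if $\mathrm{Out}(\underline{\tau+k},\mathrm{Ok})$ is provable from $\Psi$, $\mathrm{Hyp}(R)$ and the facts $\mathrm{In}(\underline{\tau+i},a_i)$. This depends only on $R$, $\tau$ and $v$.

**Lemma 4 (Abstraction).** Let $u\in\mathcal L$, let $v$ be a pass, and let $R$ be a set of records of $\Theta(u)$ that includes the initial ones.

1. If $(R,|u|)$ certifies $v$, then $uv\in\mathcal L$.
2. Suppose $uv\in\mathcal L$, $|uv|\le N$, and $R$ has a record for every node of $\Theta(u)$ that $v$ touches. Then $(R,|u|)$ certifies $v$.

*Proof.* (1) In the certifying proof, replace each $c_i$ by node $i$ of $\Theta(u)$. The hypotheses become atoms of $\Theta(u)$, which are provable from $\mathrm{In}(u)$. Soundness gives $uv\in\mathcal L$.

(2) Let $R^+$ extend $R$ with the records of the nodes born during $v$. This does not change the abstractions of older nodes. Suppose an atom born during $v$ is justified by a clause under the substitution $\sigma$. Put $\sigma'(y)=|\sigma y|_{R^+}$. For every non-variable subexpression $e$ of the clause, $\sigma e$ has a record in $R^+$. Hence $|\sigma e|_{R^+}=\sigma'e$, by induction on $e$. So abstraction maps the justification to another instance of the same clause.

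Old body atoms are touched, so they are mapped into $\mathrm{Hyp}(R)$. The new $\mathrm{In}$ facts and the final $\mathrm{Out}$ atom are mapped to themselves. Induction along the table now gives the required proof. ∎

### A.3 Epochs

Call $i$ *calm* if, for every $h\le i$, at most $h\ell^3$ nodes are born in passes $i-h+1,\dots,i$. Working from right to left, we can cover the other indices by disjoint intervals that violate this bound. So on every input, only $O(n\ell^2)/\ell^3=o(P)$ indices are not calm.

Put $\beta=\ell^6$. Let $J$ and $q$ be the largest integers with
$$\beta^J\le P/2\qquad\text{and}\qquad\beta^{-q}/2>\gamma^{\ell-1}.$$
Both are $\Theta(\ell/\log\ell)$.

Fix $i$ with $P/2\le i<P$. For $1\le j\le J$, *epoch* $j$ consists of passes $i-\beta^j+1,\dots,i-\beta^{j-1}$. The epochs are disjoint, and epoch $j$ has at least $\beta^j/2$ passes.

Let $u$ be the input up to the end of pass $i$. Call $u$ *$j$-cheap* if $i$ is calm and, conditionally on $u$, with probability at least $1/2$ pass $i+1$ touches at most $q$ nodes born in epoch $j$.

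**Lemma 5.** The probability that $u$ is $j$-cheap is $o(1)$, uniformly in $i$ and $j$.

*Proof.* Condition on the input before epoch $j$. This fixes the set $R_0$ of records of the nodes born before that epoch.

Suppose $u$ is $j$-cheap. Split the nodes born in epoch $j$ into $\beta$ blocks of size at most $\ell^3\beta^{j-1}$. Any $q$ nodes are covered by one of the $\beta^q$ tuples of $q$ blocks. So there is one tuple that, with conditional probability at least $\beta^{-q}/2$, covers all nodes of the epoch touched by the next pass.

Let $R$ consist of $R_0$, the records of these blocks, and the records of all nodes of $\Theta(u)$ born after epoch $j$. Since $i$ is calm, $|R\setminus R_0|\le(q+1)\ell^3\beta^{j-1}$. As $u$ varies, the number of possible pairs $(R,|u|)$ is therefore
$$2^{O(\ell^5\beta^{j-1})}=2^{O(\beta^j/\ell)}.$$

By Lemma 4(2), the walks of the passes certified by $(R,|u|)$ have total probability greater than $\gamma^{\ell-1}$. By Lemma 3, some layer has a set $U$ of more than $n/2$ variables, each of which is painted by a certified pass. For $x\in U$, let $\chi(x)$ be a bit with which a certified pass paints $x$. We choose the layer, $U$ and $\chi$ as functions of $(R,|u|)$ alone. By Lemma 4(1), $u$ paints no $x\in U$ with $1-\chi(x)$.

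Now fix one possible pair, with its $U$ and $\chi$, and generate the passes of epoch $j$ in order. At most $n/4$ variables of the layer have been painted at any time. So, whatever happened before, the next pass meets an unpainted variable of $U$ with probability at least $1/4$. The bit of that variable is still uniform. Hence the probability that the epoch never contradicts $\chi$ is at most $(7/8)^{\beta^j/2}$.

A union bound over the pairs gives $2^{O(\beta^j/\ell)}(7/8)^{\beta^j/2}=o(1)$. ∎

*Proof of Theorem 1.* By Lemma 5, pass $i+1$ touches more than $q$ nodes of epoch $j$ with probability at least $(\Pr[i\text{ is calm}]-o(1))/2$. Sum over the disjoint epochs, and then over $i$. The expected total number of touches is at least
$$(1-o(1))\,\frac{PJq}{4}=\Omega\!\left(\frac{n\ell^2}{(\log\ell)^2}\right).$$
The total number of touches is $O(\text{cost}+N)$. Since $N=\Theta(n\ell)$, some input has the claimed cost. ∎

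## Appendix B: Proof of Theorem 2

### B.1 The Input

Let $n$ be a large power of two, and put $\ell=\log n$ and $k=\lceil\sqrt{\ell\log\ell}\rceil$. Note that $2^k=n^{o(1)}$, and that $2^k$ eventually exceeds every fixed power of $\ell$.

**Lemma 6.** There are $n^2$ injections $\varphi_x:\{0,1\}^k\to\{1,\dots,n\}$ with the following property. For every $Y\subseteq\{1,\dots,n\}$ of size at most $n2^{-k}$, fewer than $n$ of them map $2^{k/2}$ or more points into $Y$.

*Proof.* Choose the injections independently and uniformly, and put $j=\lceil2^{k/2}\rceil$. One of them maps at least $j$ points into $Y$ with probability at most $\binom{2^k}{j}2^{-kj}\le1/j!\le n^{-2}$. So $n$ of them do so with probability at most $\binom{n^2}{n}n^{-2n}\le1/n!$. There are at most $2^n$ sets $Y$. ∎

The input first creates $n$ pairs, called *cells*, and keeps pointers to them in a list and in a balanced tree. For each $x$ it builds a complete binary tree of depth $k$ whose leaf $u$ points to cell $\varphi_x(u)$. It puts these trees at the leaves of one tree of depth $2\ell$. All this takes $O(n^22^k\ell)=O(n^3)$ instructions.

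Then come $n^2$ *rounds*, with independent random choices:

- A round writes a uniform string $D\in\{0,1\}^n$ into the cells, using $O(n)$ instructions. It then makes $\lfloor n/\ell\rfloor$ *queries*.
- A query fetches the tree of a uniform $x$, using $O(\ell)$ instructions. It then makes $\lfloor\ell/k\rfloor$ *reads* from this tree.
- A read descends to a uniform leaf $u$ and brings the bit $D_{\varphi_x(u)}$ to the top of the stack, where it is output. This uses $O(k)$ instructions.

The input has length $\Theta(n^3)$, and contains $\Theta(n^3/\ell)$ queries and $\Theta(n^3/k)$ reads. Given $N$, take the largest $n$ for which its length is always at most $N$. It suffices to show that $W>\varepsilon n^3\ell/k$ on some such input, for a constant $\varepsilon>0$.

Suppose instead that $W\le\varepsilon n^3\ell/k$ on all of them. Then a view has $O(\ell)$ bits. We will use the store to compress $D$.

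### B.2 A Typical Read

Let $\delta>0$ be a sufficiently small constant depending on $\alpha$, and let $\varepsilon$ be sufficiently small relative to $\delta$. Put
$$T=\lfloor\delta\ell\rfloor,\qquad h=\lfloor k/(4\log\alpha)\rfloor.$$

Choose the input at random, and choose one of its reads uniformly. Let $G_0$ be the store at the start of its round, and $G$ the store at the start of its query. The *prelude* is the part of the query before this read. A node of $G$ is *$r$-fresh* if it is absent from $G_0$ or has a different $r$-snapshot there.

With probability at least $9/10$, all of the following hold:

- (a) The read makes at most $T$ inspections.
- (b) The prelude makes at most $\ell^2$ inspections.
- (c) For every $r\le\ell$, at most $n\alpha^r\ell^4$ nodes are $r$-fresh.

This follows from Markov's inequality. The expectations in (a) and (b) are $O(\varepsilon\ell)$ and $O(\ell^2/k)$. By Lemma 2, the expected number of $r$-fresh nodes is at most $W\alpha^r(\log W+2)/n^2=O(n\alpha^r\ell^2)$, so (c) fails with probability $O(1/\ell)$.

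Fix the position of the read, and all random choices other than its own $D$, $x$ and $u$, so that the probability remains at least $9/10$. Now $G_0$ is fixed, $G$ depends only on $D$, and the letters of the prelude depend only on $x$.

Given $D$ and $x$, call $u$ *good* if (a)–(c) hold. Given $D$, call $x$ good if at least half of all $u$ are good. Call $D$ good if at least half of all $x$ are good. If $D$ is not good, the conditional probability of failure exceeds $1/4$. Hence at least $3/5$ of all strings $D$ are good.

### B.3 A Small Sample of the Store

Fix a good $D$. All views, snapshots and touched nodes below refer to $G$.

For a good $x$, let $Z_x$ consist of the state node and the nodes touched by the prelude. Then $|Z_x|\le\ell^2+1$. For a good $u$, the read touches at most $T$ further nodes. By Lemma 1(1), each is an argument in the view of a node touched earlier, which we take as its parent. This gives disjoint trees rooted in $Z_x$.

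Let $d(z)$ be the height of the tree rooted at $z$, so that $\sum_z d(z)\le T$. The *signature* of $u$ is
$$\{(z,\,d(z)+1): z\in Z_x,\ d(z)\ge h\}.$$
It has at most $T/h$ members $(z,r)$, and their values $r$ sum to at most $2T\le\ell$. By construction:

> $(*)$ The view of every node touched by the prelude and the read occurs in the $h$-snapshot of a node of $Z_x$, or in the $r$-snapshot of $z$ for some $(z,r)$ in the signature.

For a fixed $x$, the number of signatures is at most
$$(\ell^4)^{T/h}=2^{O(\delta\ell\log\ell/k)}=2^{O(\delta k)}\le2^{k/4}.$$
So some signature is shared by at least $2^{3k/4-1}$ good values of $u$. Call it the signature of $x$.

For each $r$ with $h<r\le2T$, split the $r$-fresh nodes evenly into $\alpha^{2r}4^k$ blocks. For small $\delta$ we have $\alpha^r4^k\le n$. So by (c) a block has $O(n\ell^4\alpha^{-r}4^{-k})$ nodes, and their $r$-snapshots take $O(n\ell^54^{-k})$ bits in total.

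For a good $x$, consider the members $(z,r)$ of its signature for which $z$ is $r$-fresh. For each of them, list $r$ and the block containing $z$. Since $k=O(r)$, an entry can be coded in $O(r)$ bits. Hence there are $2^{O(T)}\le\sqrt n$ possible lists.

One list is therefore shared by a set $X$ of at least $n^{3/2}/2\ge n$ good values of $x$. The *sample* consists of the nodes in the blocks on this list, with their respective snapshots. Its length is
$$O(n\ell^64^{-k})\le n2^{-k}/4.$$

### B.4 Compression

The *hint* for $x\in X$ consists of:

- $x$ and the state node;
- the nodes of $Z_x$ with their $h$-snapshots;
- the signature of $x$, with a flag for each $(z,r)$ saying whether $z$ is $r$-fresh.

It takes $O(\ell^3\alpha^h)\le2^{k/2}$ bits. The bounds on the sample and on the hints leave room for self-delimiting codes.

Consider a decoder that knows the fixed choices, the sample and the hint for $x$, but not $D$. It knows the $r$-snapshot of $z$ for every $(z,r)$ in the signature. If $z$ is $r$-fresh, this snapshot is in the sample, and otherwise it is the same as in $G_0$.

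For each $u$, the decoder looks for a successful execution of the prelude and the read that touches only nodes whose views it knows. It tries all outputs, all proof terms, and all choices of names and witnesses. By Lemma 1(2), any execution that it finds really does extend the run that produced $G$. By soundness, its output is the true bit $D_{\varphi_x(u)}$. By $(*)$, the search succeeds for at least $2^{3k/4-1}$ values of $u$.

We now describe $D$. First write the sample. Then append hints one at a time, and let $Y$ be the set of positions of $D$ that the decoder has learnt. As long as $|Y|\le n2^{-k}$, Lemma 6 gives an $x\in X$ whose hint reveals at least
$$2^{3k/4-1}-2^{k/2}\ge4\cdot2^{k/2}$$
new positions. Stop when $|Y|>n2^{-k}$, and write the remaining $n-|Y|$ bits of $D$ in order.

The hints take at most $|Y|/4$ bits, and so does the sample. Thus every good $D$ has a description of length at most
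$$n-|Y|/2\le n-n2^{-k-1}.$$
There are only $o(2^n)$ such descriptions, but at least $3/5$ of all strings are good. This contradiction proves the theorem. ∎

## Appendix C: Proof of Theorem 3

The upper bound is the standard simulation of assignment, as in [18]. The state holds the stack, a binary allocation counter, and a binary trie that maps addresses to pairs of tagged values. Lookup, update and increment are defined by Horn clauses and take $O(\log N)$ steps.

For the lower bound, let $n$ be a large prime and put $\ell=\lfloor\log n\rfloor$. The input creates cells indexed by $\mathbb Z_n$. For each $x$ and each $d\ne0$, it builds the list of cells $x,x+d,\dots,x+(\ell-1)d$. It stores these lists in a balanced tree. This takes $O(n^2\ell^2)$ instructions.

Then come $n^2$ rounds. A round writes $n$ previously unused constants into the cells and makes $\lfloor n/\ell\rfloor$ queries. A query fetches a uniformly random list and outputs its $\ell$ constants, using $O(\ell)$ instructions. The total length is $\Theta(n^3)$. By Bertrand's postulate, we can choose $n$ so that this is at most $N$ and $n^3=\Theta(N)$. We may assume that $W\le n^3\ell$ on all these inputs.

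Let $r$ be the largest integer with $\alpha^{2r}\le\sqrt n$, so that $r=\Theta(\ell)$. Two constants are *close* in a store if both occur as symbols in the $r$-snapshot of one node. By Lemma 2, close constants remain close. Hence at most $W\alpha^{2r}$ pairs ever become close. On average over the rounds, at most $\ell n^{3/2}$ pairs of constants from the same round do so.

Choose a query uniformly, and let $G$ be the store before it. Any two positions of its list hold a uniform pair of distinct cells, independently of $G$. So the probability that two of its constants are close in $G$ is at most
$$\binom{\ell}{2}\,\ell n^{3/2}\Big/\binom n2=o(1).$$

For each constant $c$ that it outputs, the query must touch a node whose $G$-view has symbol $c$. Otherwise we could replace $c$ by an unused constant in the outputs of this query. Since $c$ occurs neither in the program nor in the instructions of the query, the unification algorithm would take the same steps and succeed. This would contradict soundness.

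Mark one such node for each of the $\ell$ constants. By Lemma 1(1), the touched nodes form a tree rooted at the state node. If two marked nodes are at distance less than $r$ in this tree, then their constants both occur in the $r$-snapshot of their lowest common ancestor, and so are close.

Hence, with probability $1-o(1)$, all distances between marked nodes are at least $r$. A tour around the tree then has length at least $\ell r$, so the tree has at least $\ell r/2$ edges. Summing over the $\Theta(n^3/\ell)$ queries, the expected work is $\Omega(n^3r)=\Omega(N\log N)$. ∎
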